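# ON CONDITIONAL INFERENCE IN EXPERIMENTS WITH SEVERAL TREATMENTS

Claude

*Autonomous unpublished manuscript*

Randomization inference averages over assignments. A reader who has seen the assignment may want to condition on it. We determine how much conditioning the Neyman model will bear, at no cost in precision. Take any family of events defined by the assignment. We want an estimator that is, in every population, asymptotically as precise as intention-to-treat and asymptotically independent of each event. Such an estimator exists if and only if the events cannot predict the intention-to-treat error when responses are pure noise. In that case, a regression adjustment will do. For instance, with $n$ subjects, one confidence interval is valid given each of $e^{o(n)}$ arbitrary summaries of the assignment, each carrying $o(n)$ bits. Neither $o(n)$ can be improved.

**1. Introduction.** Two reasons are commonly given for adjusting experimental data. One is to reduce variance. The other is to correct for imbalance in the assignment that actually turned up [Senn (1989)]. Freedman (2008) examined the first reason, in the model of Neyman (1923). Lin (2013) then showed that adjustment does no asymptotic harm if each group has its own slopes.

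The second reason calls for conditional inference. Regression models condition on the whole assignment. The Neyman model cannot do that, since nothing random would be left. Freedman draws this contrast several times, and warns in his Section 5 that conditional inferences may depend heavily on the model.

How much of the assignment can be conditioned on, without a model for the responses? Following Fisher (1956) and Buehler (1959), call a set of assignments *relevant* if conditioning on it changes the distribution of the error. A critic who can point to a relevant set has grounds for distrusting the stated confidence level. We give the critic a family of sets to choose from, and ask whether some estimator makes all of them irrelevant.

Earlier work treats particular families. With a fixed number of covariates, Lin's estimator is asymptotically independent of the imbalances in their means; see Li and Ding (2020) and Zhao and Ding (2023). Johansson and Nordin (2020) study estimators given those imbalances. Sarfati and Vilfort (2026) residualize an estimator on a vector of diagnostic statistics. Conditional randomization tests allow more general conditioning, but their exactness requires a sharp null hypothesis; see Hennessy et al. (2016) and, for many covariates, arXiv:2612.34077.

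Here, the family is arbitrary, and effects may vary across subjects. Theorem 1 gives a necessary and sufficient condition on the family. It also shows that whenever any estimator works, a linear adjustment works, however nonlinear the events may be. Section 3 describes the estimator and its confidence intervals. Section 4 shows how to check the condition. Proofs are in the Technical Appendix.

There are $n$ subjects and $K\ge2$ treatments, with $K$ fixed. The response of subject $i$ to treatment $k$ is a fixed number $y_{ik}$. We call an $n\times K$ matrix a *table*, and write $y_k$ for column $k$ of the table $y$. The parameter is the vector of column means, $\beta=(\bar y_1,\dots,\bar y_K)'$. Subjects are divided at random into groups $A_1,\dots,A_K$ of fixed sizes $n_k=np_k$. We see $y_{ik}$ only for $i\in A_k$. Write $\operatorname{ave}_S(u)$ for the average of $u_i$ over $i\in S$. The intention-to-treat estimator $\hat\beta_{\rm ITT}$ has components $\operatorname{ave}_{A_k}(y_k)$.

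CONDITION #1. For each $k$, $\;n^{-1}\sum_i y_{ik}^4\le L$.

CONDITION #2. For all $n$ and $k$, $\;p_k\ge p_{\min}>0$.

Condition #2 is assumed throughout. A limit holds *uniformly* if, for every $L<\infty$, it holds uniformly over the tables satisfying Condition #1. Moments need not converge.

For $n$-vectors, let $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$. For tables, let $\langle x,y\rangle=\sum_k\langle x_k,y_k\rangle$. In both cases $\|\cdot\|$ is the corresponding norm, while $|\cdot|$ is ordinary Euclidean length. Put

$$\xi_{ik}=\frac{1\{i\in A_k\}}{p_k}-1,\qquad W(x)=\sqrt n\,\big(\langle\xi_1,x_1\rangle,\dots,\langle\xi_K,x_K\rangle\big)'.\tag{1}$$

Then $W(y)=\sqrt n(\hat\beta_{\rm ITT}-\beta)$. Adding constants to the columns of $x$ does not change $W(x)$. Let $\Gamma(x)$ be the covariance matrix of the columns, with divisor $n$. By Proposition 1 in Freedman (2008), $W(x)$ has mean 0 and covariance $\frac n{n-1}\Sigma(x)$, where

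$$\Sigma(x)=\operatorname{diag}\big(\Gamma_{kk}(x)/p_k\big)-\Gamma(x).\tag{2}$$

EXAMPLE 1. Take three groups of equal size and a bounded, standardized covariate $z$. Let the columns of $y$ be $z,z,-2z$. Regress the response on the treatment dummies and $z$. The slope tends to 0, so the error in estimating $\beta_1$ is essentially $\operatorname{ave}_{A_1}(z)$. Form a 95% interval, using the true standard error. Now suppose the baseline table shows that $\operatorname{ave}_{A_1}(z)$ is more than two standard errors from 0. Given that event, coverage tends to 0.

Separate slopes will repair this example. But replace $z$ in the responses by a nonconstant function of $z$ that is uncorrelated with $z$. The trouble returns, for a critic who checks balance on that function.

**2. The noise test.** For each $n$, let $\mathcal F_n$ be a nonempty family of events determined by the assignment. The events may be built from any amount of baseline data. We write $\mathcal F$ for the sequence of families. For a random $K$-vector $V$, put

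$$\operatorname{dep}(V)=\sup_{F\in\mathcal F_n}\ \sup_\psi\ \big|\operatorname{cov}\big(1_F,\psi(V)\big)\big|,\tag{3}$$

where $\psi$ runs over real functions with $|\psi|\le1$ and Lipschitz constant at most 1. Thus, conditioning on $F$ moves $E\psi(V)$ by at most $\operatorname{dep}(V)/P(F)$.

An estimator is any measurable function of the assignment, the observed responses and, if desired, independent random numbers. We say $\hat\beta$ has *no relevant sets in* $\mathcal F$ if

$$\operatorname{dep}\big(\sqrt n(\hat\beta-\beta)\big)\to0\quad\text{uniformly.}\tag{4}$$

In (4), the table is chosen first and the event second. So the critic may know all the potential responses, and use them to pick the most damaging event in the family.

A constant estimator satisfies (4), so precision has to be required too. We say $\hat\beta$ is *harmless* if

$$nE|\hat\beta-\beta|^2\le nE|\hat\beta_{\rm ITT}-\beta|^2+o(1)\quad\text{uniformly.}\tag{5}$$

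Now fill a table $g$ with independent $N(0,1)$ variables. Hold $g$ fixed, and compute $\operatorname{dep}(W(g))$ over the randomization. The result is a function of $g$. We say $\mathcal F$ *passes the noise test* if this function tends to 0 in probability.

THEOREM 1. *The following are equivalent.*

(i) *$\mathcal F$ passes the noise test.*

(ii) *Some harmless estimator has no relevant sets in $\mathcal F$.*

(iii) *There are lists of $e^{o(n)}$ covariates, depending only on $\mathcal F$ and the group sizes, for which the adjusted estimator of Section 3 has no relevant sets in $\mathcal F$. This remains so if any $e^{o(n)}$ further covariates are added.*

REMARKS. (i) The noise test concerns a very favorable case. The responses are unrelated to anything the critic could have used in building the family. The theorem says that if conditioning is safe in that case, it can be made safe in every population.

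(ii) Why should linear adjustment be enough? Call a table "visible" if some event in the family helps predict its ITT error. Suppose there were exponentially many visible tables, nearly orthogonal to each other. Then a typical noise table would be close to fresh noise plus a small multiple of one of them. That multiple could still be detected, and the noise test would fail. So every visible table must be correlated with one of $e^{o(n)}$ representatives. These supply the covariates. The residuals are nearly orthogonal to all the representatives, and are therefore invisible.

**3. The adjusted estimator.** A *covariate* is an $n$-vector $z$ with $\bar z=0$ and $\|z\|\le1$. Every list of covariates will include the $n$ subject dummies, centered and multiplied by $\sqrt n$. Let $N\ge n$ be the length of the list, and put

$$\delta=\Big(\frac{\log N}{n}\Big)^{1/12}.$$

Since covariates outnumber subjects, we use the group lasso of Yuan and Lin (2006). For a table $x$, let $\operatorname{fit}(x)=\sum_z z\theta_z'$, where the $K$-vectors $\theta_z$ minimize

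$$\frac12\Big\|x-\sum_z z\theta_z'\Big\|^2+\delta\sum_z|\theta_z|.\tag{6}$$

The fitted table is unique, even if the coefficients are not. Each treatment has its own slopes. The population fit and residuals are

$$f=\operatorname{fit}(y),\qquad e_{ik}=y_{ik}-\bar y_k-f_{ik}.\tag{7}$$

To estimate $f$, choose a pilot sample $D_k$ of $m_k=\lceil\delta n_k\rceil$ subjects at random from each $A_k$. Let $B_k=A_k\setminus D_k$ and $B=\bigcup_kB_k$. Put

$$\tilde y_{ik}=\frac n{m_k}\,1\{i\in D_k\}\,\big[y_{ik}-\operatorname{ave}_{D_k}(y_k)\big],\qquad\hat f=\operatorname{fit}(\tilde y).$$

The *adjusted estimator* $\hat\beta_{\rm adj}$ has components

$$\operatorname{ave}_{A_k}(y_k)-\big[\operatorname{ave}_{B_k}(\hat f_k)-\operatorname{ave}_B(\hat f_k)\big].\tag{8}$$

Let $\hat v_k$ be the variance of $y_{ik}-\hat f_{ik}$ over $i\in B_k$. (If $\delta>1/4$ or some $n_k<4$, make no adjustment.)

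THEOREM 2. *Suppose $\log N=o(n)$.*

(i) *$\hat\beta_{\rm adj}$ is exactly unbiased, for every table.*

(ii) *Uniformly, $E|\sqrt n(\hat\beta_{\rm adj}-\beta)-W(e)|^2=O(\delta)$, and $W(e)$ is asymptotically $N(0,\Sigma(e))$.*

(iii) *$\Gamma(y)-\Gamma(e)$ and $\Sigma(y)-\Sigma(e)$ are nonnegative definite.*

(iv) *Uniformly, $\hat v_k-\|e_k\|^2\to0$ in probability.*

By (ii) and (iii), the estimator is harmless. Indeed, it does no asymptotic harm for any linear combination of the effects.

We turn to confidence intervals for $c'\beta$, where $c$ is a fixed $K$-vector. Put

$$v=\sum_kc_k^2\|e_k\|^2/p_k,\qquad\hat v=\sum_kc_k^2\hat v_k/p_k.$$

Fix $u>0$, and let $I$ be the event that the interval $c'\hat\beta_{\rm adj}\pm u\sqrt{\hat v/n}$ covers $c'\beta$. Let $\gamma$ be the chance that a $N(0,c'\Sigma(e)c)$ variable is at most $u\sqrt v$ in absolute value.

THEOREM 3. *Suppose $\mathcal F$ passes the noise test, and use the covariates of Theorem 1. Fix $a>0$. Uniformly over tables with $v\ge a$,*

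$$\sup_{F\in\mathcal F_n}\big|P(I\cap F)-\gamma P(F)\big|\to0.\tag{9}$$

*Furthermore, $\gamma$ is at least the nominal level $P\{|N(0,1)|\le u\}$. Equality holds if $\sum_kc_k=0$ and effects are additive, that is, the columns of $y$ differ by constants.*

REMARKS. (i) Suppose the investigator has a fixed number of covariates of substantive interest. Add an orthonormal basis for them to the list. Then $\hat\beta_{\rm adj}$ is asymptotically at least as precise as the best linear adjustment on those covariates, with separate slopes. See the Appendix.

(ii) The estimator may be averaged over all choices of pilot sample. By Jensen's inequality, parts (i) and (ii) of Theorem 2 still hold. So Theorem 1 does not depend on allowing extra randomization.

**4. Which families pass?** A *report* $T$ is any function of the assignment. Examples are a baseline table, a list of $P$-values, or the output of a program that tries to tell the groups apart. To condition on $T$, we put all the events determined by $T$ into the family.

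Draw a second assignment $A_1^*,\dots,A_K^*$ at random from those that give the same report as the first. For unrelated assignments, $A_k\cap A_k^*$ would have about $np_k^2$ members. Put

$$\omega(T)=\sum_kE\Big(\frac{\#(A_k\cap A_k^*)}n-p_k^2\Big)^2.\tag{10}$$

Let $H(T)$ be the entropy of $T$, with natural logarithms.

THEOREM 4. *Let $\mathcal T_n$ be a collection of $e^{o(n)}$ reports. Let $\mathcal F_n$ consist of the events determined by any one of them. Then $\mathcal F$ passes the noise test if and only if $\max_{T\in\mathcal T_n}\omega(T)\to0$. Moreover, for every report,*

$$\omega(T)\le K\,\frac{H(T)+\log3}n.\tag{11}$$

For such a family, (9) says that $E|P(I\mid T)-\gamma|\to0$, uniformly over $T\in\mathcal T_n$. Thus, conditional coverage is essentially $\gamma$, apart from values of $T$ whose total probability tends to 0.

COROLLARY. *The noise test is passed by*

(i) *any collection of $e^{o(n)}$ reports whose largest entropy is $o(n)$;*

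(ii) *any family of events with Vapnik–Chervonenkis dimension $o(n)$.*

For instance, consider all programs of length at most $n/\log n$ bits that read the baseline data and the assignment, and always halt after printing at most $n/\log n$ bits. By (i), there is one interval that is asymptotically valid given the output of each such program. It is asymptotically no longer than Neyman's unadjusted interval.

EXAMPLE 2. The bounds in the Corollary are sharp. Fix $0<a<1$ and let $m=\lceil an\rceil$. For each choice of signs $s_1,\dots,s_m$, take the event that $\sum_{i\le m}s_i\xi_{i1}>0$. There are at most $2^m$ events, so the dimension is at most $m$. All are determined by one report of entropy at most $m\log2$.

Given $g$, choose $s_i=\operatorname{sign}(g_{i1})$. Then $n^{-1/2}\sum_{i\le m}s_i\xi_{i1}$ and $W_1(g)$ are asymptotically jointly normal, with correlation $\sqrt{2a/\pi}$. The noise test fails. By Theorem 1, no harmless estimator satisfies (4), however small $a$ may be.

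EXAMPLE 3. Some reports pass although they reveal nearly everything. Seat the subjects around a circle, and let $T$ give the assignment up to rotation. At most $n$ possibilities remain.

The second assignment in (10) is a random rotation of the first. For a nontrivial rotation, $\#(A_k\cap A_k^*)$ is a sum of $n$ products of two dummies. Its mean is $np_k^2+O(1)$. Its variance is $O(n)$, because products involving disjoint pairs of subjects have covariance $O(1/n)$. So $\omega(T)=O(1/n)$.

Hence there is a harmless estimator whose error is asymptotically normal given $T$, in every population. ITT is not such an estimator. If $y_{i1}=\cos(2\pi i/n)$, its error given $T$ is a cosine with fixed amplitude and random phase.

EXAMPLE 4. The noise test is not a matter of counting events. Let $n$ be a multiple of 4, and fix a vector $z$ of signs with mean 0. Let $s$ run over the sign vectors with mean 0 that are orthogonal to $z$. The events $\{\operatorname{ave}_{A_1}(s)>0\}$ fail the test, as in Example 2. However, the events

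$$\{\operatorname{ave}_{A_1}(z)\,\operatorname{ave}_{A_1}(s)>0\}$$

pass. Indeed, $\langle z,g_k\rangle\to0$ for each $k$. So, however $s$ is chosen, the sign of the first factor is asymptotically a fair coin, independent of the pair formed by $\sqrt n\operatorname{ave}_{A_1}(s)$ and $W(g)$.

REMARKS. (i) Theorem 1 is asymptotic and gives no rate. It does not control an individual event whose probability tends to 0 quickly. Events may not depend on the observed responses. Nor do we characterize what can be done by giving up precision.

(ii) In general, the covariates come from an existence argument, and the list may be very long. For a family of $e^{o(n)}$ events, the Appendix gives an explicit construction.

(iii) The ingredients of the estimator are familiar. For lasso adjustment, see Bloniarz et al. (2016). For unbiased adjustment by sample splitting, see Aronow and Middleton (2013) and Wager et al. (2016). What is new is the characterization in Theorem 1, with the choice of covariates behind it.

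(iv) The form of Theorem 1 recalls the Gaussian-multiplier criteria for uniform laws of large numbers [Giné and Zinn (1984)]. Low-order expansions were used by Benjamini, Kalai and Schramm (1999) to relate monotone events to weighted majorities. The criterion (10) is a conditional version of the one in Diaconis and Freedman (1984), under which *most* projections of a distribution are nearly normal. Their calculation is used to prove Theorem 4. Adjustment is what takes us from most tables to all of them.

**5. Suggestions for practice.** The results bear on the reporting of trials in three ways.

(i) The balance checks and the adjustment should be planned together. A check that predicts the error can be answered with additional covariates. A model for the responses is not needed for that purpose.

(ii) With several treatments, slopes should be allowed to differ between groups. Example 1 shows that a common slope can leave the conditional bias untouched, even in a balanced design.

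(iii) Investigators sometimes discard assignments they dislike, without recording the rule. Suppose the set of acceptable assignments belongs to a family that passes the noise test, and its probability is bounded away from 0. Then the interval in Theorem 3 remains asymptotically valid. The analyst need not know which rule was used.

## TECHNICAL APPENDIX

Below, $C$ denotes constants that depend only on $K$, $p_{\min}$ and $L$, and $\iota=\sqrt{-1}$. To prove that a limit holds uniformly, it is enough to prove it along an arbitrary sequence of tables satisfying Condition #1. From (2) and (3),

$$E|W(x)|^2\le C\|x\|^2,\qquad|\operatorname{dep}(V)-\operatorname{dep}(V^*)|\le E\min(2,|V-V^*|).\tag{A1}$$

If $\sigma$ is a uniform random permutation, then $\sum_iu_iw_{\sigma(i)}$ has mean $n\bar u\bar w$ and variance

$$\frac1{n-1}\sum_i(u_i-\bar u)^2\sum_i(w_i-\bar w)^2.\tag{A2}$$

LEMMA A.1. *Given $\epsilon>0$ and $b<\infty$, there is a finite set $\Lambda\subset\mathbb R^K$ such that, for every family and every $V$ with $E|V|^2\le b$,*

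$$\operatorname{dep}(V)\le\epsilon+\sum_{c\in\Lambda}\sup_F|\operatorname{cov}(1_F,e^{\iota c'V})|.$$

*Conversely, for every $c$, $\;\sup_F|\operatorname{cov}(1_F,e^{\iota c'V})|\le2(1+|c|)\operatorname{dep}(V)$.*

PROOF. By Chebyshev's inequality, there is a cube, depending only on $b$ and $\epsilon$, that contains $V$ with probability at least $1-\epsilon/4$. Restrict $\psi$ to the cube and extend it by reflection in the faces. The extension is periodic, bounded by 1, and has Lipschitz constant at most 1. So it is within $\epsilon/2$ of a Fejér mean whose order does not depend on $\psi$. The coefficients of that mean are at most 1 in modulus. Now use $|\operatorname{cov}(1_F,X)|\le E|X|$. For the converse, take real and imaginary parts. $\square$

Let $\mathcal V$ be the space of tables whose columns have mean 0, with inner product $\langle\cdot,\cdot\rangle$. Define $\tilde\xi$ and $\tilde W$ as in (1), but with subjects assigned independently, each going to treatment $k$ with probability $p_k$. The next lemma is the coupling of Hájek (1960).

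LEMMA A.2. *There is a joint distribution for $\xi$ and $\tilde\xi$ such that $E|W(x)-\tilde W(x)|^2\le C\|x\|^2/\sqrt n$ for all $x\in\mathcal V$.*

PROOF. Draw multinomial counts $\tilde n_k$. Write down two strings of $n$ treatment labels, with counts $n_k$ and $\tilde n_k$, that differ in $\frac12\sum_k|\tilde n_k-n_k|$ places. The expected number of differences is at most $\sqrt{Kn}$. Apply the same uniform permutation to both strings. This gives the two assignments. Condition on the counts and use (A2). $\square$

This coupling is fixed from now on. The rows of $\tilde\xi$ are independent, with mean 0 and length at most $\rho=\sqrt K/p_{\min}$. For $x\in\mathcal V$, an event $F$, and $d\ge1$, put

$$X_i(x)=\frac1{\sqrt n}\sum_kx_{ik}\tilde\xi_{ik},\qquad Q_{F,d}(x)=E\Big[1_F\sum_{i_1<\dots<i_d}X_{i_1}(x)\cdots X_{i_d}(x)\Big].$$

So $Q_{F,d}$ is a homogeneous polynomial of degree $d$ on $\mathcal V$. For a multilinear form $\Phi$, let $|\Phi|^2$ be the sum of its squared coefficients in an orthonormal basis. By the Cauchy–Schwarz inequality, the value of $\Phi$ is at most $|\Phi|$ times the product of the norms of its arguments.

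Call a sequence $x=x(n)\in\mathcal V$ *regular* if $\|x\|$ is bounded and $\max_{i,k}|x_{ik}|=o(\sqrt n)$. Write $S(x)=\sum_kW_k(x)$.

LEMMA A.3. (a) *$Q_{F,d}(x)=\Phi_{F,d}(x,\dots,x)$, where $\Phi_{F,d}$ is a symmetric $d$-linear form on $\mathcal V$ with $|\Phi_{F,d}|\le\rho^d/\sqrt{d!}$.*

(b) *Let $x$ be regular, and let $\sigma^2$ be the sum of the entries of $\Sigma(x)$. Then $Ee^{\iota S(x)}=e^{-\sigma^2/2}+o(1)$ and, uniformly in $F$,*

$$\operatorname{cov}(1_F,e^{\iota S(x)})=e^{-\sigma^2/2}\sum_{d\ge1}\iota^dQ_{F,d}(x)+o(1).\tag{A3}$$

PROOF. For (a), let $\Pi$ run over the products $\tilde\xi_{i_1k_1}\cdots\tilde\xi_{i_dk_d}$, indexed by $i_1<\dots<i_d$ and $k_1,\dots,k_d$. Put

$$b_\Pi=E(1_F\Pi),\qquad s=\sum b_\Pi^2,\qquad\Psi=\sum b_\Pi\Pi.$$

Group the terms of $\Psi$ by the set $\{i_1,\dots,i_d\}$. Different groups are orthogonal. By Cauchy–Schwarz, the square of each group is at most $\rho^{2d}$ times the sum of its $b_\Pi^2$. Hence $s=E(1_F\Psi)\le\rho^d\sqrt s$, and $s\le\rho^{2d}$.

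The numbers $x_{ik}/\sqrt n$ are orthonormal coordinates on the space of all tables. In these coordinates, the symmetric form has each $b_\Pi/d!$ as a coefficient $d!$ times, and its other coefficients vanish. So its squared norm is $s/d!$. Restriction to $\mathcal V$ cannot increase the norm.

For (b), we use the product device of McLeish (1974). Let $G=\prod_i(1+\iota X_i)$ and $\tilde S=\sum_iX_i$. Note that $\sum_iEX_i^2=\sigma^2$ is bounded, while $\max_i|X_i|$ is bounded by constants that tend to 0. Since $e^{\iota t}(1-\iota t)=1+t^2/2+O(|t|^3)$, independence gives

$$E(e^{\iota\tilde S}\bar G)=e^{\sigma^2/2}+o(1),\qquad E|G|^2=\prod_i(1+EX_i^2)=e^{\sigma^2}+o(1).$$

Expand the square to see that $E|e^{\iota\tilde S}-e^{-\sigma^2/2}G|^2\to0$. By Lemma A.2, $\tilde S$ may be replaced by $S(x)$. Finally, $EG=1$ and $E[1_F(G-1)]=\sum_{d\ge1}\iota^dQ_{F,d}(x)$. $\square$

Since $c'W(x)=S(x\operatorname{diag}(c))$, part (b) includes the central limit theorem for $W(x)$ with $x$ regular. That is the version used in Examples 2 and 4.

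The next two lemmas are the main step. Let $g^\circ$ be $g$ with its columns centered. So $g^\circ$ is standard normal on $\mathcal V$, relative to the Euclidean inner product $n\langle\cdot,\cdot\rangle$.

LEMMA A.4. *If $\mathcal F$ passes the noise test, then $\sup_F|Q_{F,d}(g^\circ)|\to0$ in probability, for each $d$.*

PROOF. Suppose not. With probability tending to 1, $\|g^\circ\|^2\le2K$ and $\max|g^\circ_{ik}|\le\log n$. So, along a subsequence, there are nonrandom regular tables $x$ and events $F\in\mathcal F_n$ for which $\operatorname{dep}(W(x))\to0$, while $|Q_{F,d}(x)|$ stays away from 0. Consider the polynomials

$$\phi_n(s)=\sum_{j\ge1}(\iota s)^jQ_{F,j}(x).$$

By Lemma A.3(a), they are uniformly bounded on compact sets of complex $s$. For real $s$, apply (A3) to $sx$ and use the converse in Lemma A.1: this gives $\phi_n(s)\to0$. By Vitali's theorem, $\phi_n\to0$ uniformly on compact sets. So each coefficient tends to 0, a contradiction. $\square$

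Fix $d\ge1$ and $0<\epsilon\le1$. Call $x\in\mathcal V$ *$(d,\epsilon)$-visible* if $\|x\|\le1$ and $|Q_{F,d}(x)|\ge\epsilon$ for some $F\in\mathcal F_n$. Put

$$\alpha=\alpha(d,\epsilon)=\Big(\frac\epsilon{6d(2\rho)^d}\Big)^2.$$

A *$(d,\epsilon)$-packing* is a list $x^{(1)},\dots,x^{(M)}$ of $(d,\epsilon)$-visible tables with $\langle x^{(j)},x^{(l)}\rangle\le\alpha$ for $j\ne l$. The empty list is allowed.

We need the inequality of Talagrand (1996). Suppose a random vector $h$ has density $\ell$ relative to the standard normal distribution $\nu$ on a Euclidean space. Then $h$ can be coupled with a standard normal $g^*$ so that

$$E|h-g^*|^2\le2\int\ell\log\ell\,d\nu.\tag{A4}$$

LEMMA A.5. *Suppose $\mathcal F$ passes the noise test. Fix $d$, $\epsilon$ and $0<t\le1$. For all large $n$, every $(d,\epsilon)$-packing has length less than $e^{t^2n}$.*

PROOF. Suppose that, along a subsequence, there are packings with $M\ge e^{t^2n}$. Let $F_j$ be an event that makes $x^{(j)}$ visible. Choose $J$ uniformly from $1,\dots,M$, independently of $g^\circ$. Write $Q=Q_{F_J,d}$ and $\Phi=\Phi_{F_J,d}$. Put $h=g^\circ+tx^{(J)}$.

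*Step* 1. The table $h$ is close to pure noise. Its density relative to the law $\nu$ of $g^\circ$ is

$$\ell(x)=\frac1M\sum_j\exp\Big(nt\langle x,x^{(j)}\rangle-\tfrac12nt^2\|x^{(j)}\|^2\Big).$$

Therefore

$$\int\ell^2d\nu=\frac1{M^2}\sum_{j,l}\exp\big(nt^2\langle x^{(j)},x^{(l)}\rangle\big)\le e^{nt^2\alpha}+\frac{e^{nt^2}}M\le2e^{nt^2\alpha}.$$

By Jensen's inequality, $\int\ell\log\ell\,d\nu\le\log\int\ell^2d\nu\le nt^2\alpha+\log2$. Generate $g^*$ from its conditional law given $h$ in the coupling (A4). Then $g^*$ has law $\nu$, and $E\|h-g^*\|^2\le3t^2\alpha$ for large $n$. So, with probability at least $2/3$,

$$\|h-g^*\|\le3t\sqrt\alpha\le t.\tag{A5}$$

*Step* 2. Let $w=g^*-g^\circ=tx^{(J)}+(g^*-h)$. On (A5), $\|w\|\le2t$. Change the arguments of $\Phi$ one at a time to get

$$|Q(w)-Q(tx^{(J)})|\le d\rho^d(2t)^{d-1}\cdot3t\sqrt\alpha=t^d\epsilon/4.$$

By homogeneity, $|Q(tx^{(J)})|\ge t^d\epsilon$. So $|Q(w)|\ge3t^d\epsilon/4$ on (A5).

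*Step* 3. Adding $g^\circ$ to $w$ makes little difference. Let $\Phi(g^\circ,\cdot)$ be the form obtained by fixing the first argument at $g^\circ$. Again changing one argument at a time,

$$|Q(g^*)-Q(w)|\le d\,|\Phi(g^\circ,\cdot)|\,\max(\|g^*\|,\|w\|)^{d-1}.$$

This holds whatever the dependence between $w$ and $g^\circ$. The last factor is bounded in probability. In a basis that is orthonormal for $\langle\cdot,\cdot\rangle$, the coordinates of $g^\circ$ are independent $N(0,1/n)$ variables, independent of $J$. Hence

$$E|\Phi(g^\circ,\cdot)|^2=E|\Phi|^2/n\le\rho^{2d}/n.$$

So $Q(g^*)-Q(w)\to0$ in probability.

Consequently, for large $n$ in the subsequence, $\sup_F|Q_{F,d}(g^*)|\ge t^d\epsilon/2$ with probability at least $1/2$. Since $g^*$ has the law of $g^\circ$, this contradicts Lemma A.4. $\square$

We now collect the facts needed about (6); the arguments are standard. For a covariate $z$ and a table $x$, let $\langle z,x\rangle$ be the $K$-vector with components $\langle z,x_k\rangle$. Put $|x|_*=\max_z|\langle z,x\rangle|$.

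LEMMA A.6. (a) *$e\in\mathcal V$, $\;|e|_*\le\delta$ and $\max|e_{ik}|\le\delta\sqrt n$.*

(b) *$f=Re$ for some nonnegative definite $n\times n$ matrix $R$.*

(c) *$\|\operatorname{fit}(x)\|\le\|x\|$ for every table $x$.*

(d) *If $|\tilde y-y|_*\le\Delta\le\delta/2$, then $\|\hat f-f\|^2\le\Delta\|y\|^2/\delta$.*

PROOF. Let $r=x-\operatorname{fit}(x)$. The first-order conditions for (6) say that $|\langle z,r\rangle|\le\delta$ for all $z$, and $\langle z,r\rangle=\delta\theta_z/|\theta_z|$ if $\theta_z\ne0$.

Take $x=y$. The covariates have mean 0, so $e\in\mathcal V$ and $\langle z,r\rangle=\langle z,e\rangle$. If $z$ is the dummy for subject $i$, then $\langle z,e_k\rangle=e_{ik}/\sqrt n$. This proves (a). For (b), take $R=\sum_z|\theta_z|zz'/(n\delta)$. For any $x$, the first-order conditions give

$$\delta\sum_z|\theta_z|=\langle x-\operatorname{fit}(x),\operatorname{fit}(x)\rangle.\tag{A6}$$

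The left side is nonnegative, and (c) follows.

For (d), let $\tau$ and $\hat\tau$ be the values of $\sum|\theta_z|$ for $y$ and $\tilde y$. For any table $x$, we have $\langle y-x,x\rangle\le\|y\|^2/4$. So (A6) gives

$$\delta\tau\le\|y\|^2/4,\qquad\delta\hat\tau\le\|y\|^2/4+\Delta\hat\tau.$$

Thus $\tau+\hat\tau\le\|y\|^2/\delta$. The first-order conditions also give

$$\langle y-f,\hat f-f\rangle\le\delta(\hat\tau-\tau),\qquad\langle\tilde y-\hat f,f-\hat f\rangle\le\delta(\tau-\hat\tau).$$

Add these to get $\|\hat f-f\|^2\le\langle\tilde y-y,\hat f-f\rangle\le\Delta(\tau+\hat\tau)$. $\square$

PROOF OF THEOREM 2. The sets $D_1,\dots,D_K,B_1,\dots,B_K$ form a uniform random partition with fixed sizes. Given the pilot samples, $\hat f$ is fixed and $B_k$ is a simple random sample from $B$. So the bracket in (8) has conditional mean 0. That proves (i).

For (ii), we first show that

$$E\|\hat f-f\|^2=O(\delta).\tag{A7}$$

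Each $D_k$ is a simple random sample from the population. Its dummies are negatively associated [Joag-Dev and Proschan (1983)]. In particular, if the $w_i$ all have the same sign, the moment generating function of $\sum_{i\in D_k}w_i$ is at most what it would be with independent dummies. For a general $w$, separate the positive and negative parts, and use Cauchy–Schwarz and the lemma of Hoeffding (1963). The centered sum then has moment generating function at most $\exp(t^2|w|^2/4)$. So, except with probability $2/N^2$,

$$|\operatorname{ave}_{D_k}(w)-\bar w|\le\|w\|\frac{\sqrt{2n\log N}}{m_k}\le C\delta^5\|w\|.\tag{A8}$$

Write $y_k=y_k^{\rm lo}+y_k^{\rm hi}$, where $y_k^{\rm lo}$ keeps the entries that are at most $\delta^{-3}$ in absolute value. By Condition #1, $\|y_k^{\rm hi}\|\le\sqrt L\,\delta^3$. With products taken entry by entry,

$$\langle z,\tilde y_k-y_k\rangle=\big[\operatorname{ave}_{D_k}(zy_k)-\overline{zy_k}\,\big]-\operatorname{ave}_{D_k}(z)\operatorname{ave}_{D_k}(y_k).$$

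Apply (A8) to $zy_k^{\rm lo}$ and to $z$, for all $z$ and $k$. The exceptional probability is at most $4K/N$. Off the exceptional set, there are three contributions.

- The part $y_k^{\rm lo}$ contributes at most $C\delta^2$ to the bracket.
- The part $y_k^{\rm hi}$ contributes at most $(n/m_k+1)\|y_k^{\rm hi}\|\le C\delta^2$, by Cauchy–Schwarz.
- The last product is at most $C\delta^5\sqrt{n/m_k}\,\|y_k\|\le C\delta^2$.

So $|\tilde y-y|_*\le C\delta^2$. For large $n$, Lemma A.6(d) gives $\|\hat f-f\|^2\le C\delta$. On the exceptional set, Lemma A.6(c) gives $\|\hat f-f\|^2\le C\delta^{-2}$. Since $1/N\le1/n\le\delta^{12}$, (A7) follows.

Now component $k$ of $\hat\beta_{\rm adj}-\beta-W(e)/\sqrt n$ is

$$\big[\operatorname{ave}_{A_k}(f_k)-\operatorname{ave}_{B_k}(f_k)+\operatorname{ave}_B(f_k)\big]-\big[\operatorname{ave}_{B_k}(\hat f_k-f_k)-\operatorname{ave}_B(\hat f_k-f_k)\big].$$

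Given the pilot samples, the second bracket has mean 0 and variance at most $C\|\hat f-f\|^2/n$. The first bracket is a sum of the $f_{ik}$ with randomly permuted weights, and has mean $\bar f_k=0$. The weights differ from their average $1/n$ by $O(1/n)$ for the $O(\delta n)$ pilot subjects, and by $O(\delta/n)$ for the others. By (A2), the variance is $O(\delta/n)$. With (A7), this proves the first claim in (ii). By Lemma A.6, $e$ is regular. Normality follows from Lemma A.3(b).

For (iii), let $y^\circ$ be $y$ with its columns centered. By Lemma A.6(b), $y^\circ=e+Re$. So

$$\Gamma^*=\Gamma(y)-\Gamma(e)=e'(2R+R^2)e/n$$

is nonnegative definite. Since $\sum p_k=1$, Cauchy–Schwarz gives

$$c'\Gamma^*c\le\Big(\sum_k|c_k|\sqrt{\Gamma^*_{kk}}\Big)^2\le\sum_kc_k^2\Gamma^*_{kk}/p_k.$$

In view of (2), $\Sigma(y)-\Sigma(e)$ is nonnegative definite.

For (iv), the standard deviations of $y_k-\hat f_k$ and $e_k$ over $B_k$ differ by at most $C\|\hat f-f\|$. The average of $e_k$ over $B_k$ has second moment $O(1/n)$. The average of $e_k^2$ has mean $\|e_k\|^2$, and variance at most $Cn^{-2}\sum_ie_{ik}^4\le C\delta^2$, by Lemma A.6(a). $\square$

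ADDITIONAL DETAIL FOR SECTION 3. Suppose the list contains $q$ orthonormal covariates, with $q$ fixed. Let $r$ be the table of least-squares residuals of $y^\circ$ on them. For $|c|=1$, Lemma A.6 gives

$$\langle ec,rc\rangle\ge\langle ec,y^\circ c\rangle-C\sqrt q\,\delta\ge\|ec\|^2-C\sqrt q\,\delta.$$

So $\|rc\|^2\ge2\langle ec,rc\rangle-\|ec\|^2\ge\|ec\|^2-o(1)$. Thus $\Gamma(r)-\Gamma(e)$ is nonnegative definite up to $o(1)$. As in the proof of (iii), the same holds for $\Sigma(r)-\Sigma(e)$.

PROOF OF THEOREM 1. *(i) implies (iii).* By Lemma A.5, for each $(d,\epsilon)$ and all large $n$, there is a longest packing. Fix one. For an integer $r$, collect the columns of the tables in the longest $(d,1/s)$-packings, for all integers $1\le d,s\le r$. These columns are covariates. For fixed $r$, they number at most $e^{n/r}$ once $n$ is large. So we can let $r\to\infty$ with $n$, slowly enough that the number is $e^{o(n)}$. Add the subject dummies, and any other $e^{o(n)}$ covariates. Then $\delta\to0$.

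Take a sequence of tables satisfying Condition #1, and fix $c\in\mathbb R^K$. The sequence $x=e\operatorname{diag}(c)$ is regular, and $S(x)=c'W(e)$. Let $b\ge1$ be a bound for $\|x\|$. Fix $d$ and $s$. For large $n$, each table $x^{(j)}$ in the longest $(d,1/s)$-packing has its columns on the list. By Lemma A.6(a),

$$\langle x/b,x^{(j)}\rangle\le\delta\sum_k|c_k|\le\alpha(d,1/s)\quad\text{for all }j,$$

once $n$ is large. If $x/b$ were $(d,1/s)$-visible, it could be appended to the packing. That is impossible, so $\sup_F|Q_{F,d}(x)|\le b^d/s$. Since $s$ is arbitrary,

$$\sup_F|Q_{F,d}(x)|\to0\quad\text{for each }d.\tag{A9}$$

By Lemma A.3(a), these terms are dominated by the summable sequence $(\rho b)^d/\sqrt{d!}$. So (A3) gives $\sup_F|\operatorname{cov}(1_F,e^{\iota c'W(e)})|\to0$. By Lemma A.1, $\operatorname{dep}(W(e))\to0$. Now (4) follows from Theorem 2(ii) and (A1).

*(iii) implies (ii).* The adjusted estimator is harmless, by Theorem 2.

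*(ii) implies (i).* We show that a harmless estimator must agree with ITT on noise. Let $y_{ik}=\mu_k+g_{ik}$. The $\mu_k$ are independent normal variables with mean 0 and variance $\eta=n^{-1/2}$, independent of $g$. Write $\mathbb E$ for expectation over the table as well as the experiment.

If $|\mu_k|\le1$ and $n^{-1}\sum_ig_{ik}^4\le4$ for all $k$, then Condition #1 holds with $L=40$, and $|\beta_k|<3$. The exceptional probability is $O(n^{-3})$, by Markov's inequality with sixth moments.

Let $\hat\beta$ be as in (ii), and let $\check\beta$ be the nearest point to it in $[-3,3]^K$. Off the exceptional set, $|\check\beta-\beta|\le|\hat\beta-\beta|$. By Cauchy–Schwarz, the exceptional set contributes $O(n^{-3/2})$ to $\mathbb E|\check\beta-\beta|^2$. So (5) gives

$$\mathbb E|\check\beta-\beta|^2\le\mathbb E|\hat\beta_{\rm ITT}-\beta|^2+o(1/n).\tag{A10}$$

Let $\beta^*$ be the posterior mean of $\beta$ given the data. With $Y_k=\operatorname{ave}_{A_k}(y_k)$, the usual normal calculation gives

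$$Y_k-\beta_k^*=\frac{(1-p_k)Y_k}{1+n_k\eta},\qquad\mathbb EY_k^2=\frac{1+n_k\eta}{n_k}.$$

Since $n_k\eta\to\infty$, we have $\mathbb E|\hat\beta_{\rm ITT}-\beta^*|^2=o(1/n)$. Subtract $\mathbb E|\beta^*-\beta|^2$ from both sides of (A10). By orthogonality, $\mathbb E|\check\beta-\beta^*|^2=o(1/n)$.

Hence $\sqrt n(\check\beta-\hat\beta_{\rm ITT})\to0$ in probability. In particular, $\check\beta\to0$, so $\check\beta=\hat\beta$ with probability tending to 1. Finally, $W(g)=W(y)$. By (A1),

$$\mathbb E\operatorname{dep}(W(g))\le\mathbb E\operatorname{dep}\big(\sqrt n(\hat\beta-\beta)\big)+\mathbb E\min\big(2,\sqrt n|\hat\beta-\hat\beta_{\rm ITT}|\big),$$

where dep is computed with the table held fixed. The first term tends to 0 by (4), because $\operatorname{dep}\le1$ on the exceptional set. The second tends to 0 by bounded convergence. $\square$

REMARK. If $\mathcal F_n$ has $e^{o(n)}$ members, packings can be avoided. The quadratic form $x\mapsto|\Phi_{F,d}(x,\cdot)|^2$ on $\mathcal V$ is nonnegative, with trace at most $\rho^{2d}$. For each $F$ and each $d\le r$, take its unit eigenvectors with eigenvalue above $1/r$, and use their columns as covariates. There are at most $Kr^2\rho^{2r}$ per event. With $x$ and $b$ as in the proof above,

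$$|Q_{F,d}(x)|^2\le b^{2d-2}\Big[\rho^{2d}\delta^2\Big(\sum_k|c_k|\Big)^2+\frac{b^2}r\Big].$$

So (A9) holds if $r\to\infty$ slowly. The coefficients of $\Phi_{F,d}$ are expectations over the randomization, and do not involve the responses.

PROOF OF THEOREM 3. Take any sequence of tables satisfying Condition #1 with $v\ge a$, and any events $F\in\mathcal F_n$. Pass to a subsequence along which $v$ and $c'\Sigma(e)c$ converge. By Theorem 2, $\hat v-v\to0$ in probability, and $\sqrt n\,c'(\hat\beta_{\rm adj}-\beta)$ has a normal limit with mean 0, possibly degenerate. The limit has no atom at $\pm u\sqrt{\lim v}$, because $v\ge a$. Approximate the indicator of the interval between these points by Lipschitz functions, from above and below. Then (4) gives (9).

By (2), $c'\Sigma(e)c=v-\|ec\|^2\le v$. So $\gamma$ is at least the nominal level. If effects are additive and $\sum c_k=0$, then $y^\circ c=0$. By Theorem 2(iii), $ec=0$, and there is equality. $\square$

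PROOF OF THEOREM 4. Let $O_k=\#(A_k\cap A_k^*)/n-p_k^2$. Then $\langle\xi_k,\xi_k^*\rangle=O_k/p_k^2$.

We begin with (11). If the two assignments were independent, the overlap would be hypergeometric. The inequality of Hoeffding (1963) would give $P(|O_k|>t)\le2e^{-2nt^2}$, and so $E\exp(nO_k^2)\le3$. In fact, the assignments are independent given $T$, so their mutual information is at most $H(T)$. For any two laws $P_1,P_0$ on a finite set, and any function $X$,

$$E_1X\le\operatorname{KL}(P_1\,\|\,P_0)+\log E_0e^X.$$

Take $P_1$ to be the joint law of the two assignments, $P_0$ the product of its marginals, and $X=nO_k^2$. Then $nEO_k^2\le H(T)+\log3$, which proves (11).

Next, fix $c$ and put

$$s^2=\sum_kc_k^2(1/p_k-1),\qquad\Omega=\sum_kc_k^2O_k/p_k^2,\qquad\chi=E\big(e^{\iota c'W(g)}\mid T,g\big)-e^{-s^2/2}.$$

Hold the two assignments fixed and let $g$ vary. The two values of $c'W(g)$ are then jointly normal, with mean 0, variance $s^2$ and covariance $\Omega$. Write $|\chi|^2$ as an expectation over the two assignments, and integrate over $g$ first:

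$$\mathbb E|\chi|^2=e^{-s^2}E(e^\Omega-1).$$

Now $|\Omega|\le s^2$, and $E\Omega=\sum_kc_k^2E\|E(\xi_k\mid T)\|^2\ge0$. By Taylor's theorem,

$$\tfrac12e^{-2s^2}E\Omega^2\le\mathbb E|\chi|^2\le E|\Omega|.\tag{A11}$$

Suppose $\max_T\omega(T)\to0$. Let $\operatorname{dep}_T$ be (3) for the events determined by $T$. For such events, with $g$ fixed, $|\operatorname{cov}(1_F,e^{\iota c'W(g)})|\le E(|\chi|\mid g)$. Use (A11), and apply Lemma A.1 on the set where $\|g\|^2\le2K$. This gives

$$\max_T\mathbb E\operatorname{dep}_T(W(g))\to0.$$

By (A1), $g\mapsto\operatorname{dep}_T(W(g))$ has Euclidean Lipschitz constant at most $C/\sqrt n$. A function of a standard normal vector with Lipschitz constant $\lambda$ exceeds its mean by $t$ with probability at most $\exp(-t^2/2\lambda^2)$ [Boucheron, Lugosi and Massart (2013), Theorem 5.6]. There are $e^{o(n)}$ reports, so the union bound shows that $\max_T\operatorname{dep}_T(W(g))\to0$ in probability. That is the noise test.

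Conversely, suppose the test is passed. Let $T$ maximize $\omega$ over $\mathcal T_n$. For real $X$,

$$E|E(X\mid T)-EX|=2\sup_F\operatorname{cov}(1_F,X),$$

the supremum being over events determined by $T$. Hence

$$E(e^{\iota c'W(g)}\mid T,g)-E(e^{\iota c'W(g)}\mid g)\to0$$

in probability. Apply (11) and (A11) to a constant report to see that $E(e^{\iota c'W(g)}\mid g)-e^{-s^2/2}\to0$ in probability. Since $|\chi|\le2$, it follows that $\mathbb E|\chi|^2\to0$. Let $c$ be the $k$th coordinate vector. The left side of (A11) then gives $EO_k^2\to0$. So $\omega(T)\to0$. $\square$

PROOF OF THE COROLLARY. Part (i) follows from Theorem 4. For (ii), let $V$ be the dimension and fix $0<\epsilon<1$. By Haussler (1995), there is a subfamily of at most $\mathrm e(V+1)(2\mathrm e/\epsilon)^V$ events such that each event in the family differs from one of them on a set of probability at most $\epsilon$. Here $\mathrm e=2.718\ldots$. The subfamily passes the test, by (i). Going from the subfamily to the whole family increases (3) by at most $2\epsilon$. $\square$
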